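# Staged block and function alternation recovers the whole Pareto front of reduced-rank regression

Claude

*Autonomous unpublished manuscript*

When the objectives are convex, every Pareto optimal point minimizes a weighted sum, so an alternating method can trace the Pareto front by varying how often it visits each objective. This argument fails for reduced-rank regression, the basic model of multi-task learning with a shared representation, where weighted sums can miss part of the front. We prove that changing the frequencies a few times during the run removes the obstruction. For almost every data set with $q$ objectives and every Pareto optimal point, some schedule of at most $q$ frequency vectors brings stochastic block and function alternation arbitrarily close to that point with high probability. The schedule is fixed before the random initialization is drawn, uses no feedback, and requires no increase in rank. For the limiting dynamics, we also show that the number of stages must grow linearly in $q$.

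## 1 Introduction

A basic requirement on a multi-objective optimization (MOO) method is completeness: every optimal trade-off should be obtainable from some setting of its parameters. For convex objectives, weighted sums have this property [15]. For non-convex objectives they generally do not [4], and learning problems become non-convex as soon as several tasks share a learned representation. We study the simplest problem of this kind, multi-objective reduced-rank regression [10]:

$$\min_{U,V}\ \big(f_1(U,V),\dots,f_q(U,V)\big),\qquad f_k(U,V)=\|Y_k-XUV_k\|^2. \tag{1.1}$$

Here $X\in\mathbb R^{N\times d}$ holds the features and $Y_k\in\mathbb R^{N\times n_k}$ holds the responses of task $k$. The factor $U\in\mathbb R^{d\times r}$ is shared, and $V=(V_1,\dots,V_q)$ collects the task heads $V_k\in\mathbb R^{r\times n_k}$. Matrix norms are Frobenius norms. The case $n_k=1$ is linear multi-task learning, and larger $n_k$ covers multi-group principal component analysis (PCA).

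### 1.1 Literature review and motivation

Alternating methods encode a preference by the number of gradient steps spent on each objective. Liu and Vicente [14] analyzed this idea for two convex objectives. Tran and Vicente [21] extended it to many objectives and to blocks of variables. Their algorithm, Block-SMOO, takes $m_k$ steps on $f_k$ per block and cycle, and they analyze it as a method for the weighted sum with weights proportional to $m$. They then approximate the Pareto front of (1.1) by sweeping over $m$. The justification for this sweep requires convexity, so it does not apply to that experiment.

Whether weighted sums suffice is also debated in multi-task learning. Experiments suggest that they match specialized multi-task optimizers [13, 22]. Hu et al. [9] showed, however, that they generally cannot explore the whole front of (1.1), and gave conditions for full exploration when $r=1$ or $r=q-1$. The missed points can be the balanced ones. This leaves room for an inherent advantage of methods that adapt their weights to the observed losses or gradients.

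General remedies have enlarged the model class. One can randomize among several models [9], or add $q-1$ dimensions [16], or about $\sqrt{2q}$ dimensions [20]. At the original rank, the max-min problem can be solved in polynomial time when $q=2$ or when $q$ and $r$ are fixed, and it is NP-hard in general [20]. Recent first-order methods aim at Pareto stationarity [3, 18] or use random restarts [6]. We know of no earlier completeness theorem at the original rank for a method that only follows preset weights.

### 1.2 Contributions of this paper

We let Block-SMOO change its frequency vector at preset times. Our main result is that, for almost every data set, **at most $q$ stages suffice to approach any point of the Pareto front** (Theorems 3.1 and 3.2). It holds for every block partition and every ordering inside the cycles, with whitened features and a large orthogonal random initialization. Thus no adaptive optimizer can attain a trade-off in (1.1) that a short preset sequence of weighted sums cannot approximate. The order $q$ is optimal for the limiting dynamics (Theorem 3.3).

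The proof has two parts. First, if two adjacent eigenvalues of the weighted task matrix can be made to cross, then one additional stage exchanges the corresponding eigenvectors. Eigenvalue crossings have been used to obtain controllability of quantum systems [2], and our exchange argument is related to the description of control sets on flag manifolds by San Martin and Tonelli [17]. That data order can steer training is also known experimentally [19].

Second, some eigenvalues may never cross, and then many models can be unreachable. We show by a topological argument that Pareto optimality never requires an exchange across such a gap (Lemma B.2). This is the main new ingredient. The number of stages then follows from the classical bound on the Morse index of a Pareto optimal point [8].

Section 2 describes the algorithm, and Section 3 states the results and outlines their proofs. Section 4 gives a small example, and Section 5 discusses limitations. Complete proofs are in the Appendix.

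## 2 Staged block coordinate and function alternation algorithm

We assume that the features are whitened, $X^\top X=I_d$. This preprocessing does not change the Pareto front. Define

$$Z_k=X^\top Y_k,\qquad A_k=Z_kZ_k^\top,\qquad M(\lambda)=\sum_{k=1}^q\lambda_kA_k .$$

We identify a subspace with its orthogonal projector, except that for an invertible matrix $B$ the notation $BP$ means the image of the subspace $P$. The *gain* of task $k$ on $P$ is $g_k(P)=\operatorname{tr}(A_kP)$, and $g=(g_1,\dots,g_q)$. If $P$ is the range of $U$, then

$$f_k(U,V)=\|Y_k\|^2-\|Z_k\|^2+\|Z_k-UV_k\|^2\ \ge\ \|Y_k\|^2-g_k(P), \tag{2.1}$$

with equality for the best heads. Problem (1.1) is therefore equivalent to maximizing $g$ over $r$-dimensional subspaces.

Let $H$ be the column space of $Z=(Z_1,\dots,Z_q)$, and let $h=\dim H$. We assume $1\le r<h$, since for $r\ge h$ the front is a single point.

A *schedule* with $K$ stages is a list $(m^1,t_1),\dots,(m^K,t_K)$. Each $m^j$ is a vector of $q$ positive integers, and each $t_j>0$ is a duration. Stage $j$ has budget $p_j=\sum_km^j_k$ and weights $\lambda^j=m^j/p_j$. Algorithm 1 runs the iteration of [21] once for each stage, starting from the end of the previous stage. The entries of $(U,V)$ may be partitioned into blocks in any way.

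> **Algorithm 1: Staged Block-SMOO**
>
> **Input:** a schedule, a scale $c\ge1$, and a step size $\alpha>0$.
>
> 1. Draw $U_0$ uniformly among $d\times r$ matrices with orthonormal columns. Set $U=cU_0$ and $V=0$.
> 2. For $j=1,\dots,K$, repeat the following cycle $T_j=\lceil c^2t_j/(2\alpha p_j)\rceil$ times.
>    - Visit every block once, in any order.
>    - At each block, choose any list in which each index $k$ occurs $m_k^j$ times.
>    - For each $k$ in this list, subtract from the block $\alpha$ times a stochastic partial gradient of $f_k$ at the current point.
> 3. Return $(U,V)$.

A large scale $c$ makes the heads adapt faster than the shared factor. Let $P_0$ be the range of $U_0$. We show in Lemma C.1 that, as $\alpha\to0$ and then $c\to\infty$, the output has optimal heads and range $BP_0$, where

$$B=e^{t_KM(\lambda^K)}\cdots e^{t_1M(\lambda^1)}. \tag{2.2}$$

With one long stage, $BP_0$ approaches a leading eigenspace of $M(\lambda^1)$, which minimizes the weighted sum. With several stages the factors in (2.2) need not commute, and other subspaces become available.

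## 3 Pareto front analysis

We first prove completeness for the limiting dynamics (2.2), then transfer it to Algorithm 1, and finally bound the number of stages from below. Inequalities between vectors are componentwise.

### 3.1 The continuous-time case

Our only further assumption on the data is that repeated eigenvalues can be split in any direction by perturbing the weights. The *compression* of a symmetric matrix $A$ to a subspace $D$ is the operator $DAD$ on $D$.

**Assumption 3.1 (Transversal Crossings).** *Let $\lambda>0$, and let $D_1,\dots,D_\ell$ be the eigenspaces of $M(\lambda)$ in $H$. For any symmetric operators $S_a$ on $D_a$, there is $\delta\in\mathbb R^q$ such that, for every $a$, the compression of $M(\delta)$ to $D_a$ differs from $S_a$ by a multiple of the identity.*

This assumption holds for Lebesgue-almost every $Y=(Y_1,\dots,Y_q)$, by Lemma A.1. In particular, it holds with probability one when the responses contain independent Gaussian noise.

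**Theorem 3.1.** *Let Assumption 3.1 hold. Let $P^\circ$ be any $r$-dimensional subspace of $\mathbb R^d$, and let $\varepsilon,\gamma>0$. There is a schedule with at most $q$ stages whose matrix $B$ has the following properties.*

*(a) With probability at least $1-\gamma$ over the uniformly random subspace $P_0$,*
$$g_k(BP_0)\ge g_k(P^\circ)-\varepsilon\qquad\text{for all }k.$$

*(b) There is a subspace $P^\infty$, with $g_k(P^\infty)\ge g_k(P^\circ)-\varepsilon$ for all $k$, such that $B^nP_0\to P^\infty$ at a linear rate for almost every $P_0$.*

Part (b) says that periodic repetition of the schedule turns the desired trade-off into an almost globally attracting state at the ends of the periods.

The proof is in Appendix B, and we outline it here. We replace $P^\circ$ by a maximizer $P$ of a smooth concave utility of the gains. This subspace is spanned by eigenvectors of some $M(\lambda)$, though not necessarily by the leading ones. Second-order optimality shows that at most $q-1$ exchanges of adjacent eigenvectors lead from a leading eigenspace to $P$.

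Each exchange costs one stage, inserted at the beginning of the schedule with weights near a crossing of the two eigenvalues. If the eigenvalues in positions $i$ and $i+1$ never cross, we prove that $P$ either contains the leading $i$-dimensional eigenspace or is contained in it. No exchange at that position is then needed.

Theorem 3.1 does not say that every subspace can be reached. Suppose that $r=n_k=1$ and that all entries of $Z^\top Z$ are positive. Every stage then preserves the cone $\{u:Z^\top u\ge0\}$. No schedule can steer a random line outside this cone and its negative with probability tending to one.

Some assumption on the data is necessary. If $Z=I_2$, $q=2$, and $r=1$, then $B$ is diagonal. The ratio $g_1(BP_0)/g_2(BP_0)$ is a constant times a ratio of independent $\chi_1^2$ variables, so the gains cannot concentrate at the Pareto point $(1/2,1/2)$.

### 3.2 The stochastic case

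The objectives in (1.1) are not globally smooth, so we use a local condition on the gradient estimates. Minibatch gradients from a finite data set satisfy it.

**Assumption 3.2 (Unbiasedness and Local Boundedness).** *Each stochastic partial gradient is unbiased conditionally on the past, including the orderings already chosen. These estimates are uniformly bounded when $(U,V)$ ranges over a bounded set.*

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Let $(U^\circ,V^\circ)$ be any point of (1.1), and let $\varepsilon,\gamma>0$. There is a schedule with at most $q$ stages such that, for every sufficiently large $c$ and every sufficiently small $\alpha$ (depending on $c$), the output of Algorithm 1 satisfies*

$$\mathbb P\big(f_k(U,V)\le f_k(U^\circ,V^\circ)+\varepsilon\ \text{ for all }k\big)\ge1-\gamma .$$

*The schedule does not depend on the initialization, the block partition, the orderings, or the gradient noise.*

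The proof is in Appendix C. Compactness of the set of subspaces has two consequences. If the target is Pareto optimal, the losses guaranteed by Theorem 3.2 converge to its losses as $\varepsilon\to0$. Also, for each $\varepsilon$ and $\gamma$, finitely many schedules cover the whole front.

With a single block, the entire run is one cycle of the original Block-SMOO, with frequency vector $\sum_jT_jm^j$ and a particular ordering of the objectives. The ordering can therefore select trade-offs that no weighted sum selects. This is consistent with [21], whose guarantees concern a fixed cycle length and small steps.

### 3.3 The number of stages

The next result shows that a sublinear number of stages cannot replace $q$ in Theorem 3.1(a). Its tasks have several responses each.

**Theorem 3.3.** *For every integer $\ell\ge1$, there are an instance with $r=1$ and $q=3\ell+2$ satisfying Assumption 3.1, a Pareto optimal line $P^\circ$, and $\varepsilon>0$ with the following property. Any schedule for which*
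$$\mathbb P\big(g_k(BP_0)\ge g_k(P^\circ)-\varepsilon\ \text{ for all }k\big)>1/2$$
*has at least $(q-2)/12$ stages.*

The instance, constructed in Appendix D, has tridiagonal task matrices. Its target line is spanned by a vector with alternating signs, while a stage of any duration creates at most two sign changes.

## 4 An example with three objectives

The following explicit case of the phenomenon found in [9] shows what additional stages can gain. Take $d=q=3$, $r=n_k=1$, and

$$G=Z^\top Z=\tfrac54I-\tfrac14\mathbf 1\mathbf 1^\top .$$

A unit vector $u$ has gains $v_k^2$, where $v=Z^\top u$ ranges over the ellipsoid $v^\top G^{-1}v=1$. Choosing $v$ proportional to $(1,1,-1)$ gives every task the gain $5/14$.

Now let $u$ be optimal for a weighted sum with $\lambda\ge0$ and $\lambda\ne0$. It is then an eigenvector of $M(\lambda)$ for the largest eigenvalue $\mu>0$. Put $\sigma=\frac14\sum_k\lambda_kv_k$, and choose the sign of $u$ so that $\sigma\ge0$. The eigenvector equation gives

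$$\big(\tfrac54\lambda_k-\mu\big)v_k=\sigma,\qquad \mu\sum_kv_k=2\sigma .$$

By eigenvalue interlacing, $\frac54\lambda_k>\mu$ for at most one $k$. If $\sigma>0$, at most one $v_k$ is positive and their sum is positive. If $\sigma=0$, their sum is zero. In both cases one $|v_k|$ is at least the sum of the other two, so

$$\min_kv_k^2\le\|v\|^2/6\le5/24 .$$

The gap between $5/24$ and $5/14$ persists under small perturbations of the data, by compactness of the weight simplex and of the sphere. For almost every such perturbation, Theorem 3.2 closes it with at most three stages.

## 5 Concluding remarks

For reduced-rank regression, $q$ successive weighted sums play the role that one weighted sum plays in convex MOO. They approximate every Pareto optimal trade-off from a random start, at the original rank.

Like its convex counterpart, this is an existence theorem. We have not bounded the durations, the budgets, or the step size, and the construction may require very precise weights. Since the max-min problem is NP-hard [20], an efficient general method for finding the schedule should not be expected. A target that is a strict saddle of the last weighted sum is also generally lost if that stage continues indefinitely.

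It would be useful to obtain quantitative bounds for fixed $q$, and to treat unwhitened features and small initializations. It also remains open whether a linear number of stages is necessary when every task has one response.

# Appendix

## A Basic notation and lemmas

In the lemmas of Appendices A and B, all operators act on $H$ and orthogonal complements are taken in $H$. We write $\operatorname{Gr}(i,L)$ for the manifold of $i$-dimensional subspaces of $L$. We write $\Lambda$ for the diagonal matrix in which $\lambda_k$ is repeated $n_k$ times, so that $M(\lambda)=Z\Lambda Z^\top$.

Let $\mu_1(\lambda)\ge\dots\ge\mu_h(\lambda)$ be the eigenvalues of $M(\lambda)$. For $1\le i<h$, we say that gap $i$ *closes* if $\mu_i(\lambda)=\mu_{i+1}(\lambda)$ for some $\lambda>0$. Otherwise it is *persistent*.

When $\mu_i(\lambda)>\mu_{i+1}(\lambda)$, the leading $i$-dimensional eigenspace $E_i(\lambda)$ is well defined and real-analytic in $\lambda$ [12]. Expansion in an eigenbasis gives, for every $i$-dimensional subspace $W$,

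$$W\cap E_i(\lambda)^\perp=\{0\}\quad\Longrightarrow\quad e^{tM(\lambda)}W\to E_i(\lambda)\ \text{ as }t\to\infty. \tag{A.1}$$

A *flag* is a chain $x=(x_1\subset\dots\subset x_{h-1})$ of subspaces with $\dim x_i=i$. Flags form a compact manifold, on which invertible operators act continuously. An ordered basis generates a flag through the spans of its initial segments.

An *eigenflag* of $M(\lambda)$ is a flag generated by an orthonormal eigenbasis with non-increasing eigenvalues. Let $\Omega$ be the set of $\lambda>0$ for which $M(\lambda)$ has simple spectrum. For $\lambda\in\Omega$ the eigenflag is unique, and we denote it by $b(\lambda)$.

**Lemma A.1.** *Assumption 3.1 holds for almost every $Y$. Whenever it holds:*

*(a) The set $\Omega$ is open, connected, and dense in the positive orthant.*

*(b) Every eigenflag of every $M(\lambda)$ with $\lambda>0$ lies in the closure of $b(\Omega)$.*

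**Proof.** The symmetric matrices with a given ordered list of eigenvalue multiplicities form a smooth manifold. Its tangent space consists of the matrices whose compression to each eigenspace is scalar. Its codimension is at least two if some eigenvalue is repeated [1]. Assumption 3.1 says exactly that $\lambda\mapsto M(\lambda)$ is transversal to these finitely many manifolds.

Almost every $Z$ has full rank. If $\sum_kn_k\ge d$, the map $(Z,\lambda)\mapsto Z\Lambda Z^\top$ is a submersion at such $Z$.

Otherwise, put $S=(Z^\top Z)^{1/2}$. The matrix of $M(\lambda)$ in the orthonormal basis $ZS^{-1}$ of $H$ is $S\Lambda S$. Its derivative in $S$ is $\Delta\mapsto\Delta\Lambda S+S\Lambda\Delta$, which is invertible on symmetric matrices because $S\Lambda$ has positive eigenvalues. Since $Z\mapsto S$ is a submersion, so is $(Z,\lambda)\mapsto S\Lambda S$.

The parametric transversality theorem [7] states that if a smooth family of maps is jointly a submersion, then almost every member is transversal to a given submanifold. Hence the assumption holds for almost every $Z$. Since $Y\mapsto X^\top Y$ is a linear surjection, it holds for almost every $Y$.

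(a) By transversality, the complement of $\Omega$ in the positive orthant is a relatively closed finite union of submanifolds of codimension at least two. Thus $\Omega$ is open and dense. A path between two points of $\Omega$ can be perturbed to be transversal to these submanifolds, and it then misses them.

(b) Choose $\delta$ so that the compression of $M(\delta)$ to each eigenspace is diagonal in the given eigenbasis, with strictly decreasing entries. By first-order perturbation theory [12], for small $s>0$ the matrix $M(\lambda+s\delta)$ has simple spectrum. Its ordered eigenlines converge to those of the given basis as $s\to0$. $\Box$

The next lemma is a known topological fact, used for instance in [24]. We include its short proof.

**Lemma A.2.** *Let $L$ be a Euclidean space, let $1\le i\le\dim L$, and let $w_1,\dots,w_i:\operatorname{Gr}(i,L)\to L$ be continuous. Then some $W\in\operatorname{Gr}(i,L)$ contains $w_1(W),\dots,w_i(W)$.*

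**Proof.** The case $i=\dim L$ is trivial. Otherwise, the components of the $w_a(W)$ orthogonal to $W$ define a section of the vector bundle with fiber $(L\cap W^\perp)^i$. The rank of this bundle equals the dimension of the compact manifold $\operatorname{Gr}(i,L)$. All its sections are homotopic, so they have the same mod 2 intersection number with the zero section [7].

To compute this number, take the $w_a$ to be a constant basis of a fixed subspace $W_0$. The only zero is $W_0$. If $W$ is the graph of a small linear map $T:W_0\to L\cap W_0^\perp$, the section equals $(-Tw_a)_a+O(\|T\|^2)$, so this zero is nondegenerate. The intersection number is one, and hence every section has a zero. $\Box$

## B Proof of the continuous-time case

Let $\mathcal R_K$ be the closure of the set of flags

$$e^{t_KM(\lambda^K)}\cdots e^{t_2M(\lambda^2)}\,b(\lambda^1),\qquad\lambda^j\in\Omega,\quad t_j>0 .$$

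These flags correspond to $K$ stages with an infinitely long first stage. In particular, $\mathcal R_1$ is the closure of $b(\Omega)$.

For a flag $x$, let $O_i(x)$ be the circle of flags that agree with $x$ except possibly in the $i$-th subspace. This circle depends continuously on $x$ in the Hausdorff metric. Moreover, $O_i(Cx)=CO_i(x)$ for every invertible $C$.

**Lemma B.1.** *Let Assumption 3.1 hold, and suppose that gap $i$ closes. If $x\in\mathcal R_K$, then $O_i(x)\subset\mathcal R_{K+1}$.*

**Proof.** Choose $\hat\lambda>0$ with $\mu_i(\hat\lambda)=\mu_{i+1}(\hat\lambda)$, and let $\hat x$ be an eigenflag of $M(\hat\lambda)$. Rotating the $i$-th and $(i+1)$-th eigenvectors shows that every flag in $O_i(\hat x)$ is also an eigenflag. By Lemma A.1(b),

$$O_i(\hat x)\subset\mathcal R_1. \tag{B.1}$$

Let the columns of $Q_a$ be an orthonormal basis of $\hat x_a$. The function

$$\lambda\mapsto\prod_{a=1}^{h-1}\det\big(Q_a^\top E_a(\lambda)Q_a\big)$$

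is real-analytic on $\Omega$. It is nonzero when $b(\lambda)$ is close to $\hat x$, and such $\lambda$ exist by (B.1). Since $\Omega$ is connected, the function is nonzero on a dense subset $\Omega'$. For $\lambda\in\Omega'$, (A.1) gives $e^{tM(\lambda)}\hat x\to b(\lambda)$ as $t\to\infty$.

By continuity of $b$, we may restrict $\lambda^1$ to $\Omega'$ in the definition of $\mathcal R_K$. It follows that $x=\lim_nC_n\hat x$, where each $C_n$ is a product of $K$ factors $e^{tM(\lambda)}$ with $\lambda\in\Omega$ and $t>0$. By (B.1),

$$O_i(C_n\hat x)=C_nO_i(\hat x)\subset C_n\mathcal R_1\subset\mathcal R_{K+1}.$$

These circles converge to $O_i(x)$, and $\mathcal R_{K+1}$ is closed. $\Box$

The second lemma describes the subspaces that must be reached. It does not require Assumption 3.1.

**Lemma B.2.** *Let $\varphi:\mathbb R^q\to\mathbb R$ be smooth and strictly concave, with $\nabla\varphi>0$ everywhere. Let $P$ maximize $\varphi(g(P))$ over $\operatorname{Gr}(r,H)$, and put $\lambda=\nabla\varphi(g(P))$.*

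*(a) There is an orthonormal eigenbasis $(e_a)$ of $M(\lambda)$, with eigenvalues $(\mu_a)$, each of whose vectors lies in $P$ or in $P^\perp$.*

*(b) At most $q-1$ pairs $(a,a')$ satisfy $e_a\in P$, $e_{a'}\in P^\perp$, and $\mu_{a'}>\mu_a$.*

*(c) If gap $i$ is persistent, then $E_i(\lambda)\subset P$ when $i\le r$, and $P\subset E_i(\lambda)$ when $i>r$.*

**Proof.** For a linear map $\Theta:P\to P^\perp$, extended by zero on $P^\perp$, consider the curve of projectors

$$P(s)=e^{s(\Theta-\Theta^\top)}Pe^{-s(\Theta-\Theta^\top)}.$$

Direct calculation gives $P'(0)=\Theta+\Theta^\top$ and $P''(0)=2\Theta\Theta^\top-2\Theta^\top\Theta$. We extend $g$ linearly to all symmetric matrices.

(a) First-order optimality gives $\lambda^\top g(P'(0))=2\operatorname{tr}(M(\lambda)\Theta)=0$ for every $\Theta$. Thus $M(\lambda)$ preserves both $P$ and $P^\perp$.

(b) Take $\Theta=\sum\theta_{aa'}e_{a'}e_a^\top$, where the sum is over the pairs in the statement. The linear map $\theta\mapsto g(P'(0))$ takes values in $\lambda^\perp$, which has dimension $q-1$. If there were at least $q$ pairs, its kernel would contain some $\theta\neq0$. Along the corresponding curve,

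$$\frac{d^2}{ds^2}\varphi(g(P(s)))\Big|_{s=0}=\lambda^\top g(P''(0))=2\sum\theta_{aa'}^2(\mu_{a'}-\mu_a)>0 .$$

This contradicts maximality.

(c) Let $\mathcal F_i=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=i\}$. For each $W\in\operatorname{Gr}(i,H)$, consider the concave maximization problem

$$\max_{Q\in\mathcal F_i}\ \varphi\big(g(P-W+Q)\big). \tag{B.2}$$

By strict concavity, all maximizers give the same vector $v(W)=g(P-W+Q)$. This vector is continuous in $W$, by uniqueness and compactness of $\mathcal F_i$. Put $\lambda(W)=\nabla\varphi(v(W))>0$.

By first-order optimality, every maximizer of (B.2) also maximizes $\operatorname{tr}(M(\lambda(W))Q)$ over $\mathcal F_i$. Since gap $i$ is persistent, this linear problem has the unique solution

$$E(W):=E_i(\lambda(W)).$$

Hence $E(W)$ is the unique maximizer of (B.2).

Persistence also makes $E_i(\cdot)$ and $E_i(\cdot)^\perp$ vector bundles over the positive orthant. The orthant is contractible, so both bundles are trivial. Consequently, $E(W)$ and $E(W)^\perp$ have bases that depend continuously on $W$.

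We claim that there is a subspace $W$, nested with $P$, for which

$$\widetilde P=P-W+E(W)$$

is an orthogonal projector.

Suppose first that $i\le r$. Let $W$ range over $\operatorname{Gr}(i,P)$, and project the basis of $E(W)$ onto $P$. By Lemma A.2, for some $W$ all the projected vectors lie in $W$. Then $E(W)$ is orthogonal to the subspace $P\cap W^\perp$, whose projector is $P-W$. Thus $\widetilde P$ is a projector.

Suppose next that $i>r$. Let $W$ range over the subspaces containing $P$, so that $W^\perp$ ranges over $\operatorname{Gr}(h-i,P^\perp)$. Project the basis of $E(W)^\perp$ onto $P^\perp$. By Lemma A.2, for some $W$ all the projected vectors lie in $W^\perp$. Then $E(W)$ contains the subspace $W\cap P^\perp$, whose projector is $W-P$. Again $\widetilde P=E(W)-(W-P)$ is a projector.

In both cases $\widetilde P$ has trace $r$, so $\varphi(g(\widetilde P))\le\varphi(g(P))$ by the choice of $P$. The left side is the optimal value of (B.2), and the right side is its value at $Q=W$. Therefore $W$ is also a maximizer of (B.2). It follows that $W=E(W)$ and $v(W)=g(P)$, so $\lambda(W)=\lambda$. Hence $E_i(\lambda)=W$, which is nested with $P$ as required. $\Box$

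**Proof of Theorem 3.1.** Replacing $P^\circ$ by an $r$-dimensional subspace of $H$ that contains its projection onto $H$ decreases no gain. We may therefore assume $P^\circ\subset H$. Choose $\beta>(\log q)/\varepsilon$, and apply Lemma B.2 to

$$\varphi(v)=-\sum_{k=1}^q\exp\big(-\beta(v_k-g_k(P^\circ))\big).$$

Its maximizer $P$ satisfies $\varphi(g(P))\ge-q$, and hence $g_k(P)\ge g_k(P^\circ)-(\log q)/\beta$ for all $k$. Thus $P$ belongs to the open set

$$\mathcal U=\{Q\in\operatorname{Gr}(r,\mathbb R^d):g_k(Q)>g_k(P^\circ)-\varepsilon\text{ for all }k\}.$$

Order the eigenbasis of Lemma B.2 by non-increasing eigenvalue, placing vectors of $P$ first among equal eigenvalues. The resulting flag lies in $\mathcal R_1$, by Lemma A.1(b).

Whenever a vector of $P^\perp$ immediately precedes a vector of $P$, exchange them. Each exchange removes one of the pairs counted in Lemma B.2(b). After $\nu\le q-1$ exchanges, the first $r$ vectors span $P$.

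No exchange occurs between positions $i$ and $i+1$ when gap $i$ is persistent. Indeed, by Lemma B.2(c), either the first $i$ vectors all lie in $P$, or all the later vectors lie in $P^\perp$. Either property rules out an exchange at position $i$, and exchanges at other positions preserve it.

Lemma B.1 therefore applies to every exchange. The final flag lies in $\mathcal R_K$ with $K=\nu+1\le q$, and its $r$-th subspace is $P$. Hence there are $\lambda^1,\dots,\lambda^K\in\Omega$ and $t_2,\dots,t_K>0$ such that

$$CE_r(\lambda^1)\in\mathcal U,\qquad C=e^{t_KM(\lambda^K)}\cdots e^{t_2M(\lambda^2)}. \tag{B.3}$$

This condition is open in all the parameters. We may take the weights to be rational and normalize each vector to sum to one, absorbing its scale into the duration. They then come from positive integer frequency vectors.

From now on, let the matrices act on all of $\mathbb R^d$. Let $\omega$ be the exterior product of an orthonormal basis of $E_r(\lambda^1)$. The number

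$$\theta=\langle\omega,(\wedge^rC)\omega\rangle$$

is analytic in $(t_2,\dots,t_K)$ and equals one at the origin. After a small change of the durations, we may assume $\theta\neq0$ while retaining (B.3). Set $B=Ce^{t_1M(\lambda^1)}$.

(a) The matrix $M(\lambda^1)$ is positive definite with simple spectrum on $H$, and it vanishes on the complement of $H$. It therefore has a gap after its $r$-th eigenvalue on $\mathbb R^d$. By (A.1), $BP_0\to CE_r(\lambda^1)\in\mathcal U$ almost surely as $t_1\to\infty$. Thus (a) holds for all large $t_1$.

(b) As $t_1\to\infty$, the operator

$$e^{-t_1(\mu_1(\lambda^1)+\dots+\mu_r(\lambda^1))}\,\wedge^rB$$

converges to the rank-one operator $\zeta\mapsto\langle\omega,\zeta\rangle(\wedge^rC)\omega$. The latter has the simple nonzero eigenvalue $\theta$. For large $t_1$, the operator $\wedge^rB$ therefore has a simple real eigenvalue of strictly largest modulus, with eigenline close to that of $(\wedge^rC)\omega$.

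Power iteration converges linearly to this eigenline from every vector outside one hyperplane. Decomposable vectors span $\wedge^r\mathbb R^d$, so the subspaces $P_0$ represented in that hyperplane form a proper algebraic subset of the Grassmannian, which has measure zero. The limiting line is a limit of decomposable lines and hence represents a subspace $P^\infty$. For large $t_1$, this subspace lies in $\mathcal U$. $\Box$

## C Proof of the stochastic case

**Lemma C.1.** *Let Assumption 3.2 hold, and fix a schedule and $\eta>0$. For every sufficiently large $c$ and every sufficiently small $\alpha$ (depending on $c$), the output of Algorithm 1 satisfies, for every $U_0$,*

$$\mathbb P\Big(\max_k\big|f_k(U,V)-\|Y_k\|^2+g_k(BP_0)\big|>\eta\ \Big|\ U_0\Big)\le\eta .$$

**Proof.** We first study the gradient flow that spends time $c^2t_j/2$ on $\sum_k\lambda_k^jf_k$, for $j=1,\dots,K$. Write $U=c\bar U$ and $V=\bar V/c$, and rescale time by $\tau=2t/c^2$. Stage $j$ now has length $t_j$, and

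$$\bar U'=(Z-\bar U\bar V)\Lambda\bar V^\top,\qquad\bar V'=c^4R\Lambda,\qquad R:=\bar U^\top(Z-\bar U\bar V), \tag{C.1}$$

with $\bar U(0)=U_0$ and $\bar V(0)=0$. In this part of the proof, constants depend on the data and the schedule, but not on $c$ or $U_0$.

Differentiation gives the usual conservation law for linear networks [5],

$$S:=\bar U^\top\bar U=I+c^{-4}\bar V\bar V^\top\succeq I. \tag{C.2}$$

The weighted loss decreases within each stage. There are finitely many stages, and all weights are at least some $\lambda_{\min}>0$, so $\bar U\bar V=O(1)$. By (C.2), $\bar V=O(1)$ and then $\bar U=O(1)$. In particular, the flow exists throughout the schedule, and $\bar U'=O(1)$.

Differentiating $R$ gives $R'=-c^4SR\Lambda+O(1)$. Since $\langle R,SR\Lambda\rangle\ge\lambda_{\min}\|R\|^2$, we obtain

$$\|R(\tau)\|=O\big(e^{-c^4\lambda_{\min}\tau}+c^{-4}\big). \tag{C.3}$$

Moreover, $\bar V=S^{-1}(\bar U^\top Z-R)=\bar U^\top Z+O(\|R\|+c^{-4})$. Substitution in (C.1) yields

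$$\bar U'=(I-\bar U\bar U^\top)M(\lambda)\bar U+O(\|R\|+c^{-4}).$$

By (C.3), the error term has integral $O(c^{-4})$. Grönwall's inequality shows that $\bar U$ stays within $O(c^{-4})$ of the solution of Oja's flow [23],

$$W'=M(\lambda)W-W\big(W^\top M(\lambda)W\big),\qquad W(0)=U_0 .$$

This flow preserves $W^\top W=I$. Its second term only changes the basis of the range of $W$, so its final range is $BP_0$. At the final time, $UV=\bar U\bar V=WW^\top Z+O(c^{-4})$. By (2.1), the final losses of the gradient flow are $\|Y_k\|^2-g_k(BP_0)+O(c^{-4})$.

Now fix $c$ so large that this error is below $\eta/2$, and let constants depend on $c$. Stop the algorithm if it leaves a fixed ball containing the unit neighborhoods of all these flow trajectories. Before stopping, each update has size $O(\alpha)$.

In a cycle of stage $j$, each block receives $m_k^j$ steps on $f_k$. The gradients are Lipschitz on the ball. Whatever the ordering, the increment of $x=(U,V)$ over the cycle is therefore

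$$-\alpha p_j\sum_k\lambda_k^j\nabla f_k(x)+O(\alpha^2)+\alpha\xi,$$

where $\xi$ is a sum of a bounded number of bounded martingale differences.

There are $O(1/\alpha)$ cycles, so the $O(\alpha^2)$ terms sum to $O(\alpha)$. By Doob's inequality, the maximum norm of the accumulated noise has second moment $O(\alpha)$. Rounding $T_j$ changes each stage length by $O(\alpha)$. Grönwall's inequality now shows that the stopped iterates converge to the flow as $\alpha\to0$, in probability and uniformly in time and in $U_0$. In particular, the probability of stopping tends to zero, and the claim follows. $\Box$

**Proof of Theorem 3.2.** Let $P^\circ$ be an $r$-dimensional subspace containing the range of $U^\circ$. By (2.1), $\|Y_k\|^2-g_k(P^\circ)\le f_k(U^\circ,V^\circ)$. Apply Theorem 3.1(a) with $\varepsilon/2$ and $\gamma/2$, and then Lemma C.1 with $\eta=\min\{\varepsilon,\gamma\}/2$. $\Box$

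## D Proof of the lower bound on the number of stages

**Proof of Theorem 3.3.** Let $d=\ell+1$, and let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^d$. Put $L=20d^{3/2}$, and let $\kappa>6$ be a large number fixed below. Define

$$D_a=e_ae_a^\top,\qquad N_i=e_{i-1}e_i^\top+e_ie_{i-1}^\top,\qquad J=\sum_{i=1}^{\ell}\kappa^iN_i .$$

We use the $3\ell+2$ task matrices

$$J-\tfrac32\kappa^iN_i\quad(1\le i\le\ell),\qquad J\pm L\kappa^{a+1}D_a\quad(0\le a\le\ell). \tag{D.1}$$

Adding a common multiple of $I$ makes them positive definite, and they then arise from $X=I$ and $Y_k=A_k^{1/2}$. This shift affects neither Assumption 3.1, nor the comparison of gains, nor the motion of lines, so we omit it.

Normalize $\lambda>0$ to sum to one, and let $\lambda_i$ be the weight of the $i$-th matrix in the first group. Then $M(\lambda)$ is tridiagonal. Its $(i-1,i)$ entry is $\kappa^i(1-\frac32\lambda_i)$, and its $(a,a)$ entry has absolute value at most $L\kappa^{a+1}$. At most one superdiagonal entry is nonpositive, since this requires $\lambda_i\ge2/3$. When that happens, every other entry $(i'-1,i')$ lies in $[\kappa^{i'}/2,\kappa^{i'}]$.

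*Step 1: Assumption 3.1 holds.* A symmetric tridiagonal matrix with nonzero superdiagonal has simple spectrum, and its eigenvectors have nonzero first and last entries. A repeated eigenvalue therefore requires some entry $(i-1,i)$ to vanish. The matrix then splits into two blocks of this kind, on the coordinates $0,\dots,i-1$ and $i,\dots,\ell$.

All eigenvalues of the first block have absolute value at most $(L+2)\kappa^i$. We claim that at most one eigenvalue of the second block lies in this range. This is clear if $i=\ell$.

Otherwise, delete the first row and last column of the second block, and divide column $a$ by $\kappa^{a+1}$. The result is triangular, with diagonal entries at least $1/2$ and all entries bounded in absolute value by $L$. Its smallest singular value is at least some $\eta>0$ depending only on $\ell$. By singular value interlacing, the second block has at most one eigenvalue of absolute value below $\eta\kappa^{i+1}$. Choosing $\kappa>(L+2)/\eta$ proves the claim.

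There is thus at most one repeated eigenvalue. Its eigenspace is spanned by unit vectors $v$ and $w$ supported on the first and second blocks. In this basis, $\sum_{a<i}D_a$ compresses to $\operatorname{diag}(1,0)$, and $N_i$ compresses to an off-diagonal matrix with entry $v_{i-1}w_i\neq0$. Both matrices lie in the linear span of (D.1). This verifies the assumption.

*Step 2: the target is Pareto optimal.* Let $u^\circ_a=(-1)^a/\sqrt d$. Suppose that a unit vector $u$ has all its gains at least as large as those of $u^\circ$. Put

$$x_a=|u_a^2-1/d|,\quad\Gamma=\sum_a\kappa^{a+1}x_a,\quad\mathcal I=\{i:u_{i-1}u_i\ge0\},\quad\Phi=\frac4d\sum_{i\in\mathcal I}\kappa^i .$$

Since $\big||u_a|-d^{-1/2}\big|\le\sqrt d\,x_a$, we have

$$u^\top N_iu-(u^\circ)^\top N_iu^\circ=\tfrac4d\mathbf 1_{\{i\in\mathcal I\}}+\rho_i,\qquad|\rho_i|\le2\sqrt d\,(x_{i-1}+x_i).$$

In particular, $\sum_i\kappa^i|\rho_i|\le4\sqrt d\,\Gamma$. The two tasks with index $a$ in the second group of (D.1) give

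$$L\kappa^{a+1}x_a\le\Phi+4\sqrt d\,\Gamma .$$

Summing over $a$ and using the value of $L$ yields $4\sqrt d\,\Gamma\le\Phi/4$.

If $\mathcal I$ is nonempty, let $i$ be its largest element. The gain of task $i$ in the first group changes by at most

$$\Phi-\frac32\cdot\frac{4\kappa^i}d+\frac\Phi4\ \le\ \frac{4\kappa^i}d\Big(\frac{5\kappa}{4(\kappa-1)}-\frac32\Big)<0,$$

which is a contradiction. Hence $\mathcal I$ is empty, $\Gamma=0$, and $u=\pm u^\circ$.

The line $P^\circ$ spanned by $u^\circ$ is therefore Pareto optimal. By compactness, there is $\varepsilon>0$ such that every unit vector with gains at least $g_k(P^\circ)-\varepsilon$ for all $k$ has strictly alternating signs.

*Step 3: each stage creates at most two sign changes.* Let $\operatorname{sc}(u)$ be the number of sign changes of $u$ after its zero entries are deleted. A totally nonnegative matrix, meaning one with no negative minor, does not increase $\operatorname{sc}$ [11]. If $T$ is tridiagonal with nonnegative off-diagonal entries and $t\ge0$, then $I+tT/n$ is totally nonnegative for large $n$. Hence so is $e^{tT}=\lim_n(I+tT/n)^n$.

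If the $(i-1,i)$ entry of $M(\lambda)$ is negative, conjugate $M(\lambda)$ by the diagonal matrix that reverses the signs of coordinates $i,\dots,\ell$. All off-diagonal entries then become nonnegative. This sign reversal changes $\operatorname{sc}$ by at most one, and it is applied twice. In all cases,

$$\operatorname{sc}\big(e^{tM(\lambda)}u\big)\le\operatorname{sc}(u)+2 .$$

For a uniformly random unit vector, $\operatorname{sc}$ is binomial with parameters $\ell$ and $1/2$. It is at most $\ell/2$ with probability at least $1/2$. Success requires $\ell$ sign changes, so a schedule with $K$ stages that succeeds with probability greater than $1/2$ must satisfy $\ell/2+2K\ge\ell$. Thus $K\ge\ell/4=(q-2)/12$. $\Box$
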